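# SUBSET AUTOREGRESSION: WHICH LAGS MAY BE OMITTED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subset autoregressions are considered in which the partial autocorrelations at a finite set $Z$ of lags are set to zero. Their behaviour is shown to depend on whether the remaining lags, together with zero, form an Arf semigroup. If they do, the zeros are shared by the autocorrelations, they survive observation noise, and the limiting likelihood of the correctly specified model has exactly one stationary point. For every other $Z$ all three properties fail, and at high orders the limiting likelihood can have arbitrarily many false local maxima. Arf semigroups also determine which partial autocorrelations vanish in the usual subset autoregression.

## 1. INTRODUCTION

Let $z_t$ be a stationary time series with mean zero, autocovariances $\gamma_k$, autocorrelations $\rho_k$ and partial autocorrelations $\zeta_k$. The covariance matrix $\Gamma_n$ of $n$ consecutive values is always assumed positive definite. In the Gaussian AR$(p)$ model, $\phi(B)z_t=a_t$ with innovation variance $\sigma_a^2$, the coefficients $\phi_j=\phi_{j,p}$ are given by the Durbin-Levinson recursion,

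$$\phi_{j,k}=\phi_{j,k-1}-\zeta_k\phi_{k-j,k-1}\quad(j<k),\qquad \phi_{k,k}=\zeta_k. \tag{1}$$

For a finite set $S$ of lags, the usual subset model $\mathrm{AR}_\phi(S)$ has $\phi_k=0$ outside $S$ (McClave, 1975). McLeod and Zhang (2006) proposed the model $\mathrm{AR}_\zeta(S)$, which has $\zeta_k=0$ outside $S$. Its parameter space is a cube whatever $S$ may be, and they fit it by numerical maximization of the likelihood. We ask whether it matters which lags have been omitted. In particular, which omissions preserve the unimodality of the limiting likelihood?

Åström and Söderström (1974) showed that the limiting likelihood of an unconstrained ARMA model of the correct order has a unique stationary point. Zwiernik, Uhler and Richards (2017) studied likelihood maximization in models that are linear in the covariance matrix. Busbib and Wiesel (2025) proved the absence of false stationary points for a parameterization of the full Toeplitz model. Améndola and Riffo (2026) counted complex solutions of the finite-sample likelihood equations for MA and AR models. None of these results covers the nonlinear constraints that define $\mathrm{AR}_\zeta(S)$. Partial autocorrelation patterns of seasonal models were discussed by Hamilton and Watts (1978).

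The answer involves a condition introduced by Arf (1949) in the study of curve singularities, which does not seem to have been connected with partial autocorrelations before. Theorems 1 and 2 show that it governs their zero patterns. The main result, Theorem 3, settles the question of unimodality for every finite set of omitted lags.

## 2. OMITTED LAGS

### 2.1 Arf sets

A set $\Lambda$ of non-negative integers containing $0$ will be called an *Arf set* if

$$x+y-w\in\Lambda\quad\text{whenever}\quad x,y,w\in\Lambda,\ \ x\ge w,\ \ y\ge w. \tag{2}$$

Taking $w=0$ shows that $\Lambda$ is closed under addition. The Arf sets with finite complement are the Arf numerical semigroups (Rosales et al., 2004). The smallest Arf set containing $T$ is its *Arf closure*, $\mathrm{Arf}(T)$.

A finite non-empty set $Z$ of positive lags will be called an *Arf pattern* if its complement in $\{0,1,2,\ldots\}$ is an Arf set. Thus $\{1\}$, $\{1,3\}$ and $\{1,2,4\}$ are Arf patterns. The set $\{2\}$ is not, and neither is $\{1,2,4,7\}$, since $7=5+5-3$. Only 12 of the 2048 sets with largest lag 12 are Arf patterns (García-Sánchez et al., 2017).

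### 2.2 Autocorrelations and observation noise

The following theorem is proved in Appendix A.

**Theorem 1.**

(a) *For any stationary series, $\{k:\rho_k\ne0\}$ and $\{k:\zeta_k\neq0\}$ have the same Arf closure.*

(b) *Let independent white noise be added to an $\mathrm{AR}_\zeta(S)$ series. The partial autocorrelations of the sum vanish outside $\mathrm{Arf}(S)$. For almost all values of the parameters and the signal-to-noise ratio, they are non-zero at every positive lag in $\mathrm{Arf}(S)$.*

(c) *For a finite non-empty $Z$, the conditions "$\zeta_k=0$ for all $k\in Z$" and "$\rho_k=0$ for all $k\in Z$" define the same class of series if and only if $Z$ is an Arf pattern.*

So zeros on an Arf pattern are preserved when independent series are added. By (b), zeros on any other finite set can be destroyed by white noise.

### 2.3 The usual subset model

McLeod and Zhang (2006) showed by example that the two subset families differ. The next theorem, proved in Appendix B, identifies the smallest $\mathrm{AR}_\zeta$ model containing a given $\mathrm{AR}_\phi$ model. Here the Arf set is read backwards from the last lag.

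**Theorem 2.** *Let $p=\max T$ and $\Lambda=\mathrm{Arf}(T\cup(p-T))$. In the $\mathrm{AR}_\phi(T)$ model, $\zeta_k=0$ unless $p-k\in\Lambda$. If $\phi_j>0$ for all $j\in T$, then $\zeta_k>0$ for every $k\ge1$ with $p-k\in\Lambda$.*

### 2.4 The limiting likelihood

Suppose that the data come from $\mathrm{AR}_\zeta(S)$, $p=\max S$, with true values $\zeta^0$, $\phi^0$ and $\sigma_0^2$. Let $\mathcal L_c$ be the exact concentrated loglikelihood for $n$ observations (McLeod and Zhang, 2006, §2.1). By the ergodic theorem, $\mathcal L_c/n$ converges almost surely to

$$\ell(\zeta)=-\tfrac12\log Q(\zeta),\qquad Q(\zeta)=\sigma_0^2+(\phi(\zeta)-\phi^0)'\,\Gamma_p\,(\phi(\zeta)-\phi^0), \tag{3}$$

where $\Gamma_p$ belongs to the true process. The convergence holds with all derivatives, uniformly on compact subsets of the open cube. A local maximum is called *nondegenerate* if the Hessian there is negative definite. The global maximum $\zeta^0$ is nondegenerate.

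**Theorem 3.** *Let $Z$ be a finite non-empty set of lags with $q=\max Z$. For $p>q$ consider the correctly specified model $\mathrm{AR}_\zeta(\{1,\ldots,p\}\setminus Z)$.*

(a) *If $Z$ is an Arf pattern, then for every $p>q$ and every $\zeta^0$ the only stationary point of $\ell$ is $\zeta^0$.*

(b) *If $Z$ is not an Arf pattern, then for every $N$ there is a $p_0$ with the following property. For each $p\ge p_0$ there is a non-empty open set of values $\zeta^0$ for which $\ell$ has at least $N$ nondegenerate local maxima other than $\zeta^0$.*

The proof is given in Appendix C. For (b), the true spectrum is built from $N$ layers of peaks, each much narrower than the one before. For each $l<N$ there is a local maximum that reproduces the first $l$ layers and ignores the others.

Both conclusions carry over to $\mathcal L_c$, almost surely for all large $n$. In case (a), any fixed compact neighbourhood of $\zeta^0$ in the open cube contains exactly one stationary point. In case (b), there are at least $N+1$ local maxima.

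## 3. ILLUSTRATIVE EXAMPLES

### 3.1 Lags 7 and 12

Equation (7) of Appendix B gives

$$\mathrm{Arf}(5,7)=\{0,5,7,9,10,11,\ldots\},\qquad \mathrm{Arf}(7,12)=\{0,7,12,14,16,17,18,\ldots\}.$$

By Theorem 2, an $\mathrm{AR}_\phi(7,12)$ series with positive coefficients has non-zero partial autocorrelations exactly at lags $12,7,5,3,2,1$. These are the numbers met in the subtractive Euclidean algorithm for $(12,7)$.

By Theorem 1, an $\mathrm{AR}_\zeta(7,12)$ series observed with noise keeps its zeros at lags 1–6, 8–11, 13 and 15, and in general loses all the others. Lag 16 appears although it is not a sum of sevens and twelves.

### 3.2 Models with two lags

In $\mathrm{AR}_\zeta(i,p)$ write $a=\zeta_i$ and $b=\zeta_p$, let $a_0,b_0$ be the true values, and take $\gamma_0=1$. Then

$$Q=(1+b^2)(1-2aa_0+a^2)-2b(\rho_p-2a\rho_{p-i}+a^2\rho_{p-2i}).$$

The Yule-Walker equations of order $p-1$ give $\rho_{p-i}=a_0\rho_{p-2i}$, so

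$$\partial Q/\partial a=2(a-a_0)(1+b^2-2b\rho_{p-2i}).$$

The last factor is positive. Hence a stationary point has $a=a_0$, and then $b=b_0$. Models with two lags therefore have no false maxima, and the restriction to large $p$ in Theorem 3(b) cannot simply be dropped.

### 3.3 A seasonal model with a false maximum

Three lags are enough. In $\mathrm{AR}_\zeta(1,12,13)$ with parameters $(a,b,c)$, eq. (1) gives

$$\phi_1=a-bc,\quad\phi_2=abc,\quad\phi_{11}=-ab,\quad\phi_{12}=b-ac,\quad\phi_{13}=c.$$

At $c=-1$ these are symmetric in $a$ and $b$. Take $\zeta^0=(0,\,0.5,\,-0.95)$ and $\gamma_0=1$, so that $\rho_1=\cdots=\rho_{11}=0$ and $\rho_{12}=0.5$. With $d=\phi-\phi^0$,

$$D=Q-\sigma_0^2=d_1^2+d_1d_{13}+d_{13}^2+d_{12}^2+a^2b^2(1+c^2).$$

At $(0.5,\,0,\,-0.95)$ we have $D=1/800$.

On the compact set $\{D\le1/800\}$, both $|d_1|$ and $|d_{13}|$ are less than $0.041$, and both $|d_{12}|$ and $|ab|$ are less than $0.036$. Hence $-0.991<c<-0.909$. Since $(a+b)(1-c)=0.975+d_1+d_{12}$, it follows that $0.45<a+b<0.56$. Therefore $a^2+b^2<1$ and $(a-b)^2>0.45^2-4(0.036)>0$.

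The set thus lies in the open cube and misses the plane $a=b$. It has points on both sides of that plane, so $\ell$ has a local maximum with $a>b$, whereas the true value has $a<b$. This false maximum assigns mainly to lag 1 a dependence that belongs to lag 12.

## 4. CONCLUDING REMARKS

The only Arf set containing 1 is the set of all non-negative integers. So every omission that retains lag 1, as in all the fitted models of McLeod and Zhang (2006), falls under Theorem 3(b) once enough longer lags are included. Their use of the consistent Burg estimates as initial values is therefore more than a saving of computer time. An ascent started elsewhere may stop at a false maximum however long the series is.

Theorem 3 classifies the omitted sets $Z$ over all orders $p$. It does not decide each individual model, such as $\mathrm{AR}_\zeta(1,2,7)$. Its proof uses sharply peaked spectra and gives no useful bound for $p_0$.

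## APPENDIX A: PROOF OF THEOREM 1

By a *$T$-walk to $k$* we mean a finite sequence of integers in $[0,k]$, from $0$ to $k$, whose steps go up or down by elements of $T$. Graphs of this kind are familiar from the study of words with several periods (Tijdeman and Zamboni, 2003). The following lemma is elementary, and no priority is claimed for it.

**Lemma 1.** *A $T$-walk to $k$ exists if and only if $k\in\mathrm{Arf}(T)$.*

Suppose that there are walks to $x$, $y$ and $w$, with $x,y\ge w$. Follow the first from $0$ to $x$, a reflected copy of the third from $x$ to $x-w$, and a translated copy of the second from $x-w$ to $x+y-w$. The result stays in $[0,x+y-w]$. So the attainable $k$ form an Arf set containing $T$.

Conversely, let $\Lambda=\mathrm{Arf}(T)$ and take a $\Lambda$-walk to $k>0$ with the fewest steps. The steps alternate in direction because $\Lambda$ is closed under addition, and the first and last go up. Suppose that there is more than one step. Since the walk stays in $[0,k]$, the first step is at least as long as the second, and the last is at least as long as its predecessor. Hence a shortest interior step, of length $w$, has neighbours of lengths $x,y\ge w$. By (2) these three steps can be replaced by one, which is a contradiction. So $k\in\Lambda$, and the lemma is proved.

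In particular, $\mathrm{Arf}(T)\cap[0,k]$ depends only on $T\cap[1,k]$.

We use the standard formulas

$$\zeta_k=\frac1{\tau_k}\Big(\gamma_k-\sum_{i,j=1}^{k-1}\gamma_i(\Gamma_{k-1}^{-1})_{ij}\gamma_{k-j}\Big)=-\frac{(\Gamma_{k+1}^{-1})_{0k}}{(\Gamma_{k+1}^{-1})_{00}}, \tag{4}$$

where $\tau_k>0$ is the prediction variance of order $k-1$ and $\Gamma_{k+1}$ is indexed by $0,\ldots,k$. Also, by (1) and the Yule-Walker equations, $\rho_k$ is a polynomial in $\zeta_1,\ldots,\zeta_k$ of the form

$$\rho_k=\zeta_k+\text{terms of degree at least two}. \tag{5}$$

*Part (a).* Let $\Lambda$ be an Arf set and let $k\notin\Lambda$. Suppose that $\gamma_j=0$ for all $j\notin\Lambda$ with $0<j<k$. Then $\Gamma_{k-1}$ and its inverse are block diagonal with respect to the classes of $\{1,\ldots,k-1\}$ connected by steps in $\Lambda$. A non-zero term of the sum in (4) would therefore give a $\Lambda$-walk to $k$, contrary to Lemma 1. Hence $\zeta_k=\gamma_k/\tau_k$. By induction on $k$, the $\rho_k$ vanish outside $\Lambda$ if and only if the $\zeta_k$ do. This proves (a).

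For the other parts, let $J$ be the matrix indexed by $0,\ldots,k$ with $J_{ij}=1$ if $|i-j|\in S$ and $J_{ij}=0$ otherwise. By Lemma 1, for $k\in\mathrm{Arf}(S)$ and all small $\delta>0$,

$$\big((I-\delta J)^{-1}\big)_{0k}=\sum_{r\ge0}\delta^r(J^r)_{0k}>0. \tag{6}$$

*Part (b).* The noise multiplies $\rho_j$, $j\ge1$, by a constant $t\in(0,1)$. The first assertion follows from (a).

By (4), the new partial autocorrelation at lag $k$ vanishes exactly when the $(0,k)$ cofactor of the symmetric Toeplitz matrix with first row $(1,t\rho_1,\ldots,t\rho_k)$ does. This cofactor is a polynomial in $t$ and the $\zeta_j$, $j\in S$. In this polynomial put $\zeta_j=s$ for $j\in S$ and $t=-\delta/s$, and let $s\to0$. By (5) the matrix tends to $I-\delta J$. So by (6) the polynomial is not identically zero when $k\in\mathrm{Arf}(S)$. The union of the zero sets of these countably many polynomials is null.

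*Part (c).* Sufficiency follows from (a). If $Z$ is not an Arf pattern, put $S=\{1,\ldots,\max Z\}\setminus Z$. Then some $k\in Z$ lies in $\mathrm{Arf}(S)$. For small $\delta$ there is a series with $\rho_j=-\delta$ on $S$ and $\rho_j=0$ at all other positive lags. By (4) and (6) it has $\zeta_k\ne0$.

## APPENDIX B: PROOF OF THEOREM 2

For a non-empty set $X$ of positive integers with minimum $d$,

$$\mathrm{Arf}(X)=\{0\}\cup\big(d+\mathrm{Arf}(X\cup(X-d))\big). \tag{7}$$

This is the known recursion for the Arf closure (Rosales et al., 2004). To verify it, note that the right side contains $X$ and satisfies (2), the case $w=0$ holding because $d\in X$. Conversely, $(\mathrm{Arf}(X)\setminus\{0\})-d$ is an Arf set containing both $X$ and $X-d$.

Inverting (1) gives

$$\phi_{j,k-1}=(\phi_{j,k}+\zeta_k\phi_{k-j,k})/(1-\zeta_k^2).$$

Suppose first that $\phi_j>0$ on $T$. Then all $\phi_{j,k}$ are non-negative, so there is no cancellation. The sets $U_k=\{j:\phi_{j,k}>0\}$ satisfy $U_p=T$ and

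$$U_{k-1}=\begin{cases}U_k,&k\notin U_k,\\ (U_k\cup(k-U_k))\cap[1,k-1],&k\in U_k.\end{cases}$$

We show by induction on $k$ that, whenever $\zeta_k>0$,

$$\{k-j:\ 1\le j\le k,\ \zeta_j>0\}=\mathrm{Arf}(U_{k-1})\cap[0,k-1]. \tag{8}$$

Put $X=U_{k-1}$, so that $X=k-X$. If $X$ is empty, both sides are $\{0\}$. Otherwise let $d=\min X$. The next smaller lag with a positive partial autocorrelation is $k'=\max X=k-d$, and $U_{k'}=X$. Since $k'-X=X-d$,

$$U_{k'-1}=(X\cup(X-d))\cap[1,k'-1].$$

So (8) at $k'$ and (7) give (8) at $k$. The case $k=p$ is the theorem for positive coefficients.

For coefficients of arbitrary sign, downward induction shows that $\phi_{j,k}=0$ outside the same sets $U_k$. This completes the proof.

## APPENDIX C: PROOF OF THEOREM 3

Write $\int$ for $\pi^{-1}\int_0^\pi d\omega$, and scale spectral densities so that $\gamma_k=\int f\cos k\omega$. An AR$(p)$ process may be specified in three ways:

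- by $(\zeta_1,\ldots,\zeta_p,\sigma_a^2)$;
- by any $(\gamma_0,\ldots,\gamma_p)$ with a positive definite Toeplitz matrix;
- by its reciprocal spectrum $\eta=|\phi(e^{i\omega})|^2/\sigma_a^2$, which may be any positive cosine polynomial of degree at most $p$.

These parameterizations are related by diffeomorphisms (Barndorff-Nielsen and Schou, 1973, together with the Fejér-Riesz factorization).

If $f$ is any density with the true autocovariances at lags $0,\ldots,p$, then

$$W(\eta)=\int(f\eta-\log\eta)=Q(\zeta)/\sigma_a^2+\log\sigma_a^2 .$$

Minimizing over $\sigma_a^2$ gives $1-2\ell(\zeta)$. So stationary points and nondegenerate maxima of $\ell$ correspond to stationary points and nondegenerate minima of $W$ on the model.

### Part (a)

By Theorem 1, the model is the convex set of $\gamma=(\gamma_0,\ldots,\gamma_p)'$ with a positive definite Toeplitz matrix and $\gamma_k=0$ on $Z$. The rest is the usual argument for linear covariance models. Write $\eta=\sum_{k=0}^p\alpha_k\cos k\omega$. Then $\partial W/\partial\alpha=\gamma^0-\gamma$ and $\partial\gamma/\partial\alpha=-V$, where the matrix $V_{jk}=\int\eta^{-2}\cos j\omega\cos k\omega$ is positive definite. The direction $\gamma^0-\gamma$ is tangent to the model, and the derivative of $W$ in this direction is

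$$-(\gamma^0-\gamma)'V^{-1}(\gamma^0-\gamma).$$

This is negative unless $\gamma=\gamma^0$.

### Part (b)

Put $\chi(\omega)=(1,\cos\omega,\ldots,\cos q\omega)'$, $m(f)=\int\chi f$ and $e=m(1)=(1,0,\ldots,0)'$. The values of $\chi$ at any $q+1$ distinct points of $(0,\pi)$ form a basis of $\mathbb R^{q+1}$.

Let $\mathcal M$ be the cone of vectors $(\gamma_0,\ldots,\gamma_q)'$ with a positive definite Toeplitz matrix and $\zeta_j=0$ for $j\in Z$. An AR$(p)$ process belongs to the model if and only if $m(1/\eta)\in\mathcal M$.

**Step 1.** *There is a vector $\lambda$, supported on $Z$, such that with $g=\lambda'\chi$ every neighbourhood of $e$ contains a point $r\in\mathcal M$ of the form*

$$r=\sum_{i=0}^q w_i\chi(\omega_i),\qquad w_i>0,\quad g(\omega_i)>0, \tag{9}$$

*where the $\omega_i\in(0,\pi)$ are distinct.*

Let $S=\{1,\ldots,q\}\setminus Z$. By (5), the map $(\zeta_j)_{j\in S}\mapsto(\rho_j)_{j\in S}$ covers a neighbourhood of zero. If all $\rho_j$, $j\in Z$, vanished on $\mathcal M$, then $\mathcal M$ would contain the autocorrelations constructed in the proof of Theorem 1(c). It does not. So there is a largest $j\in Z$ for which $\rho_j$ is not identically zero on $\mathcal M$.

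Take $g=\pm(\cos q\omega+\delta\cos j\omega)$ with $\delta>0$ small. On $\mathcal M$, $\lambda'\gamma/\gamma_0$ is a non-zero multiple of the polynomial $\rho_j$. The sign can therefore be chosen so that $\lambda'r>0$ at points $r\in\mathcal M$ arbitrarily near $e$.

For small $\delta$, $g$ has $q$ simple zeros $\omega_1,\ldots,\omega_q$ in $(0,\pi)$. The vectors $\chi(\omega_i)$ form a basis of the hyperplane $\lambda^\perp$, which contains $e$. At $\delta=0$ the coordinates of $e$ in this basis are all $1/q$, by the Gauss-Chebyshev formula. So they are positive for small $\delta$.

Choose $\omega_0\in(0,\pi)$ with $g(\omega_0)>0$, and expand $r$ in the basis $\chi(\omega_0),\ldots,\chi(\omega_q)$. Then $w_1,\ldots,w_q>0$ for $r$ near $e$, and $w_0=\lambda'r/g(\omega_0)$. If $\lambda'r>0$, all the coordinates are positive. They remain so when $\omega_1,\ldots,\omega_q$ are moved slightly into $\{g>0\}$. This gives (9).

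**Step 2: a chain of points in $\mathcal M$.** Let $F(\gamma)=\sum_{j\in Z}\lambda_j\zeta_j(\gamma)$. This function is smooth, is homogeneous of degree zero, and vanishes on $\mathcal M$. By (5), $\nabla F(e)=\lambda$.

Choose points $r^{(N)},\ldots,r^{(1)}$ of the form (9), in that order, with nodes $\omega_{k,i}$, and put $r^{(0)}=e$. Since $\lambda'r^{(k)}>0$, none of the chosen points is proportional to $e$. By taking each new point close enough to $e$, we may ensure that no two are proportional and that

$$\nabla F(r^{(l)})'\chi(\omega_{k,i})>0\qquad\text{whenever }k>l.$$

Put $\gamma^{(0)}=e$. For $k=1,\ldots,N$ in turn, let $\gamma^{(k)}$ be so large a multiple of $r^{(k)}$ that

$$\gamma^{(k)}-\gamma^{(k-1)}=\sum_{i=0}^q u^*_{k,i}\chi(\omega_{k,i}),\qquad u^*_{k,i}>0 .$$

For $l<N$ put $g_l=\nabla F(\gamma^{(l)})'\chi$. By homogeneity, $g_l(\omega_{k,i})>0$ for $k>l$. By Taylor's theorem there is a constant $C$ such that, for all $l<N$ and all small $h$,

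$$|\nabla F(\gamma^{(l)})'h|\le C|h|^2\qquad\text{if }\gamma^{(l)}+h\in\mathcal M. \tag{10}$$

**Step 3: layered spectra.** Let $\theta=(v,u)$, where $v\in\mathbb R^{q+1}$ and $u=(u_{k,i})$. Let $\theta$ range over a closed ball $\Theta$ with centre $\theta^*=(e,u^*)$ and radius $R$. Take $R$ so small that all $u_{k,i}>0$ and

$$b_v=v_0+2\sum_{j=1}^q v_j\cos j\omega\ge\tfrac12 .$$

Let $\kappa\ge0$ be a smooth function with compact support and Lebesgue integral $\pi$. For small $\varepsilon>0$ define

$$f^{[l]}=b_v+\sum_{k=1}^{l}\sum_{i=0}^q u_{k,i}\,\varepsilon^{-2k}\kappa\!\left(\frac{\omega-\omega_{k,i}}{\varepsilon^{2k}}\right),\qquad f=f^{[N]} .$$

All estimates below are uniform on $\Theta$. As $\varepsilon\to0$,

$$m(f^{[l]})\to A_l\theta:=v+\sum_{k\le l}\sum_iu_{k,i}\chi(\omega_{k,i}).$$

The linear map $A=(A_0,\ldots,A_N)$ is block triangular and invertible, and $A\theta^*=(\gamma^{(0)},\ldots,\gamma^{(N)})$.

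For $l<N$ put $t_l=\varepsilon^{2l+1}$ and

$$f_l=\frac{2f}{1+\sqrt{1+4t_lg_lf}},\qquad H_l=1+2t_lg_lf_l=\sqrt{1+4t_lg_lf}.$$

Then $f_l+t_lg_lf_l^2=f$.

Let $E_l$ be the union of the supports of the peaks with $k>l$. Its measure is $O(\varepsilon^{2l+2})$, and $g_l\ge\mu$ on $E_l$ for a constant $\mu>0$. Outside $E_l$ we have $f=f^{[l]}=O(\varepsilon^{-2l})$, so that $t_lf=O(\varepsilon)$ and $f_l=f^{[l]}(1+O(\varepsilon))$. Thus $f_l$ is well defined and $H_l\ge\frac12$ everywhere.

On $E_l$ we have $\mu t_lf_l^2\le f$. Since $\int f=O(1)$, the Cauchy-Schwarz inequality gives

$$\int_{E_l}f_l=O(t_l^{-1/2}\varepsilon^{l+1})=O(\varepsilon^{1/2}).$$

Also $\int_{E_l}f^{[l]}=O(\varepsilon^2)$. Hence $m(f_l)\to A_l\theta$. Treating $E_l$ and its complement separately,

$$t_l\int \frac{f_l^2}{H_l}\le\frac1{2\mu}\int_{E_l}f_l+O(\varepsilon)\int f^{[l]}\to0 .$$

We may therefore fix $\varepsilon$ so that, throughout $\Theta$ and for all $l<N$,

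$$\big|A^{-1}\big(m(f_0),\ldots,m(f_{N-1}),m(f)\big)-\theta\big|<R,\qquad H_l>0,\qquad C(q+1)\,t_l\int\frac{f_l^2}{H_l}<\frac14 . \tag{11}$$

**Step 4: passage to finite order.** Consider

$$L_l(\eta)=\int\big(f\eta-\log\eta+t_lg_l/\eta\big).$$

For each $\omega$ the integrand, as a function of the value of $\eta$, is stationary at $\eta^*=1/f_l$. Its second derivative there is $f_l^2H_l>0$. By compactness there are positive constants $\beta<\min\eta^*$, $c_1$ and $c_2$ such that the second derivative lies in $[c_1,c_2]$ within distance $\beta$ of $\eta^*(\omega)$, for all $\omega$ and $\theta$.

The function $\eta^*$ has a smooth even periodic extension, with each derivative bounded uniformly on $\Theta$. So its Fourier partial sum $\tilde\eta$ of degree $p$ satisfies $\|\tilde\eta-\eta^*\|_\infty=O(p^{-2})$.

For large $p$, the cosine polynomials of degree at most $p$ with $\|\eta-\eta^*\|_\infty\le\beta$ form a compact convex set containing $\tilde\eta$. On this set $L_l$ is strictly convex. Its minimizer $\eta_l$ satisfies

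$$c_1\|\eta_l-\eta^*\|_2^2\le2\{L_l(\eta_l)-L_l(\eta^*)\}\le 2\{L_l(\tilde\eta)-L_l(\eta^*)\}\le c_2\|\tilde\eta-\eta^*\|_2^2 .$$

A cosine polynomial $P$ of degree at most $p$ has $\|P\|_\infty\le(2p+1)^{1/2}\|P\|_2$. Applying this to $\eta_l-\tilde\eta$ gives $\|\eta_l-\eta^*\|_\infty=O(p^{-3/2})$.

So for large $p$ the minimizer is interior. It is then a stationary point of $L_l$ in the space of cosine polynomials of degree at most $p$. By the implicit function theorem and convexity, it depends continuously on $\theta$. Moreover, for all $p$ from some $p_0>q$ onwards, (11) remains true with $f_l$ and $H_l$ replaced by

$$\hat f_l=1/\eta_l,\qquad \hat H_l=1+2t_lg_l\hat f_l .$$

Fix $p\ge p_0$ and put $\Psi(\theta)=A^{-1}(m(\hat f_0),\ldots,m(\hat f_{N-1}),m(f))$. By (11), the continuous map $\theta\mapsto\theta^*+\theta-\Psi(\theta)$ sends $\Theta$ into itself. By Brouwer's theorem it has a fixed point. There $\Psi(\theta)=\theta^*$, which means that

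$$m(\hat f_l)=\gamma^{(l)}\quad(l<N),\qquad m(f)=\gamma^{(N)}. \tag{12}$$

**Step 5: the false maxima.** Fix this $\theta$. As the true process take the AR$(p)$ process whose autocovariances agree with those of $f$ at lags $0,\ldots,p$. By (12), this process and the processes with reciprocal spectra $\eta_0,\ldots,\eta_{N-1}$ all belong to the model. Their $\zeta$-parameters are distinct because no two of the $\gamma^{(l)}$ are proportional.

Let $\eta=\eta_l(1+x)$ be a point of the model near $\eta_l$, and write $\|x\|=\|x\|_\infty$. Put

$$h=m(1/\eta)-\gamma^{(l)}=-\int\chi\hat f_lx+O(\|x\|^2).$$

Since $L_l$ is stationary at $\eta_l$,

$$L_l(\eta)-L_l(\eta_l)=\tfrac12\int\hat H_lx^2+O(\|x\|^3).$$

Also $L_l(\eta)-W(\eta)=t_l\nabla F(\gamma^{(l)})'m(1/\eta)$. Hence, by (10),

$$W(\eta)-W(\eta_l)\ge\tfrac12\int\hat H_lx^2-Ct_l|h|^2-O(\|x\|^3).$$

The Cauchy-Schwarz inequality gives

$$|h|^2\le(q+1)\int\frac{\hat f_l^2}{\hat H_l}\int\hat H_lx^2+O(\|x\|^3).$$

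So by the last inequality in (11),

$$W(\eta)-W(\eta_l)\ge\tfrac14\int\hat H_lx^2-O(\|x\|^3).$$

Here $\hat H_l>0$, and $x$ lies in a finite-dimensional space, on which all norms are equivalent. Thus $W$ grows quadratically on the model around $\eta_l$, so $\eta_l$ is a nondegenerate local minimum.

This gives $N$ nondegenerate local maxima of $\ell$ other than $\zeta^0$. By the implicit function theorem they persist for all true values in a neighbourhood of $\zeta^0$, and the proof is complete.
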